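# Uniformly Most Powerful Private Tests beyond Binomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Slavković constructed uniformly most powerful (UMP) tests for binary data under differential privacy (DP), and suggested that non-binary data may admit none. Under pure $\epsilon$-DP, we determine exactly when UMP tests exist at all sample sizes and levels, for a general sample space, a simple null, and any family of alternatives equivalent to the null. We first show that clamping each log-likelihood ratio to an explicit window of width at most $2\epsilon$ loses no power at any sample size or level, and that this statistic is minimal. UMP tests exist if and only if all alternatives share this statistic and it is either binary or has the same law under each of them. In the binary case the Tulap test on a count is UMP, which gives closed-form optimal tests for a large class of non-binary models. In contrast, a one-parameter exponential family with at least three support points has no one-sided UMP test at any fixed level once the sample is large. For $(\epsilon,\delta)$-DP with $\delta>0$ we classify all finite sample spaces: the binomial problem is the only composite one with UMP tests at all sample sizes and levels.

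**Keywords:** Hypothesis Test, Neyman–Pearson, Karlin–Rubin, Sufficiency, Exponential Family, Tulap Distribution

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much one record can change the probability that a test rejects. The best one can hope for under this constraint is a test whose power is maximal against every alternative at once. Awan and Slavković (2018, 2019) proved that such a test exists for one-sided hypotheses about a proportion. It thresholds the sample sum after adding Tulap noise.

Without privacy, the scope of UMP tests is well understood. A monotone likelihood ratio is sufficient (Karlin and Rubin, 1956), and existence at every sample size characterizes one-parameter exponential families (Pfanzagl, 1968). In this paper we find the corresponding characterization under DP. It excludes the usual one-sided tests for normal and Poisson means, and it includes infinite-dimensional families with no monotone likelihood ratio.

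**Related work.** Awan and Vadhan (2023) extend the binomial theorem to $f$-DP and exchangeable observations, still with binary records. They also show that the difference of two proportions has no UMP unbiased private test in general.

For general records, the known explicit tests are optimal in an approximate sense. Canonne et al. (2019) show that a noisy clamped likelihood ratio test has optimal sample complexity up to constants. Jacobsen et al. (2026) show that clamping to a window of width $\epsilon$ gives the optimal asymptotic growth rate of private e-values. Chen, Pasupathy and Awan (2026) study asymptotic efficiency under Gaussian DP, and note that no closed form for the most powerful private test is known beyond simple settings such as Bernoulli data. Clamped likelihood ratios go back to Huber (1965). In the local model, Kairouz, Oh and Viswanath (2016) prove that a binary mechanism is exactly optimal for small $\epsilon$. This is a one-observation precursor of our Corollary 3.1.

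Brenner and Nissim (2014) rule out mechanisms that are optimal for all priors and losses for sum and histogram queries. Both Canonne et al. (2019) and Awan and Slavković (2019) cite this as an obstacle to optimal tests on non-binary data. However, it does not decide whether a given testing problem has a UMP test.

**Our contributions.** Theorem 2.4 identifies a minimal sufficient statistic for $\epsilon$-DP testing, valid exactly at every sample size and level. Our main result, Theorem 2.5, uses it to give a necessary and sufficient condition for DP-UMP tests when $\delta=0$. The binomial theorem is the case of a two-point sample space. Theorem 2.7 gives a necessary condition at a single level, and Theorem 2.8 treats $\delta>0$ on finite sample spaces. Section 3 derives closed-form UMP tests for non-binary data and settles the question for exponential families under pure DP in large samples. Section 4 states what remains open, and Section 5 contains the full proofs.

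## 2 Hypothesis testing

### 2.1 Background and notation

Throughout, $\mathscr X$ is a standard Borel space, $\epsilon>0$ and $0\le\delta<1$. We write $\mu f=\int f\,d\mu$ and $\mu[f;E]=\int_E f\,d\mu$. We also write $z_+=\max\{z,0\}$ and $[z]_0^1=\min\{z_+,1\}$. Two points of $\mathscr X^n$ are *neighbors* if they differ in one entry.

A test is a measurable $\phi:\mathscr X^n\to[0,1]$, giving the probability of rejection. It satisfies $(\epsilon,\delta)$-DP exactly when, for every ordered pair of neighbors,
$$\phi(x)\le T(\phi(x')),\qquad T(p)=\min\{e^\epsilon p+\delta,\ 1-e^{-\epsilon}(1-p-\delta),\ 1\}.$$
Let $\mathscr D^n_{\epsilon,\delta}$ be the set of such tests. Since $T$ is continuous, nondecreasing and concave, this set is closed under mixtures, minima, maxima and pointwise $\limsup$.

**Definition 2.1.** Let $P$ be a null distribution for one record and let $\alpha\in(0,1)$. A test is *most powerful* (MP) at level $\alpha$ against $Q$ if it maximizes $Q^n\phi$ over $\{\phi\in\mathscr D^n_{\epsilon,\delta}:P^n\phi\le\alpha\}$. It is *DP-UMP* against a family $\mathscr Q$ if it is MP against every $Q\in\mathscr Q$.

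Let $N$ have the centered Tulap distribution for $(\epsilon,\delta)$, with cdf $F$. We use these facts from Awan and Slavković (2019); see also Awan and Vadhan (2023).

- **(T1)** $F$ is continuous, and $F(z+1)=T(F(z))$ whenever $F(z)>0$.
- **(T2)** $\Pr(N-1\in E)\le T(\Pr(N\in E))$ for every Borel set $E$.
- **(T3)** If $\delta>0$, the density of $N$ is a positive step function on a bounded interval $(-K,K)$ and vanishes elsewhere. Here $2K>1$, since $F(1-K)=\delta<1$.

**Theorem 2.2 (Awan and Slavković).** *For iid $\mathrm{Bern}(\theta)$ data, choose $m$ so that $F(\sum_i x_i-m)$ has size $\alpha$ at $\theta_0$. This test lies in $\mathscr D^n_{\epsilon,\delta}$ and is MP against every $\theta>\theta_0$.*

### 2.2 Problem setup and sufficiency

Fix $P$ and a nonempty family $\mathscr Q$. **We assume that each $Q\in\mathscr Q$ differs from $P$ and has the same null sets as $P$.** For one such $Q$, fix a finite version of $\ell=\log(dQ/dP)$. Let $\omega=\operatorname{ess\,sup}\ell-\operatorname{ess\,inf}\ell\in(0,\infty]$, and set
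$$\Delta_-(c)=P(1-e^{\ell-c})_+,\qquad \Delta_+(d)=P(e^{\ell-d}-1)_+ .$$

**Definition 2.3 (Clamped score).** For $0\le a\le\epsilon$ and finite $h\in(0,\omega]$, let $c=c(a,h)$ solve
$$\Delta_-(c)=e^a\Delta_+(c+h),\tag{1}$$
and put $v_{a,h}=[(\ell-c)/h]_0^1$. The *clamped score* of $Q$ is $v_Q=v_{\epsilon,h_Q}$, where $h_Q=\min\{2\epsilon,\omega\}$.

The solution of (1) is unique by Lemma 5.2. The choice $a=h=\epsilon$ gives the window of Jacobsen et al. (2026). Exact optimality at all levels requires the wider window defining $v_Q$.

**Theorem 2.4.** *Let $\delta=0$.*

1. *For any $n$ and $\alpha$, let $\psi:[0,1]^n\to[0,1]$ be MP at level $\alpha$ for the law of $v_Q$ under $P$ against its law under $Q$. Such a $\psi$ exists, and $\psi(v_Q(x_1),\dots,v_Q(x_n))$ is MP for $P$ against $Q$.*
2. *Let $\tau$ be a statistic on $\mathscr X$. If for every $n$ and $\alpha$ some MP test is a measurable function of $(\tau(x_1),\dots,\tau(x_n))$, then $v_Q$ is almost surely a function of $\tau$.*

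*Proof Sketch.* We make a test constant on each tail of $\ell$, one coordinate at a time. This loses some power, but leaves room either to raise the test on the upper tail or to lower it on the lower tail. Equation (1) and the width $2\epsilon$ ensure that one of these changes recovers the loss. Part 2 follows from Lemma 5.4. ∎

### 2.3 DP-UMP tests when $\delta=0$

Theorem 2.4 gives two ways for a composite problem to have a UMP test. After clamping, the problem may become binomial, or it may become simple. Our main result says that there is no third way.

**Theorem 2.5.** *Let $\delta=0$. The following are equivalent.*

1. *A DP-UMP test of $P$ against $\mathscr Q$ exists for every $n\ge1$ and $\alpha\in(0,1)$.*
2. *For some $\alpha_0>0$ and infinitely many $n$, a DP-UMP test exists at every level $\alpha\le\alpha_0$.*
3. *There is a function $v$ with $v_Q=v$ almost surely for each $Q\in\mathscr Q$, and either*
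   - *(a) $v=1_A$ almost surely for some set $A$, or*
   - *(b) $v$ has the same law under every $Q\in\mathscr Q$.*

*In case (a), a DP-UMP test is*
$$\phi^*(x)=F\big(\#\{i:x_i\in A\}-m\big),\qquad\text{with $m$ chosen so that }P^n\phi^*=\alpha.\tag{2}$$

*Proof Sketch.* Sufficiency follows from Theorems 2.2 and 2.4. For necessity, consider an MP test at level $e^{-nr}$. We show that, given a false rejection, the sample looks like a draw from a tilt $e^{av_{a,h}}P$, with $(a,h)$ determined by $r$ and $Q$. The law of the sample given a false rejection depends only on the test and on $P$. A UMP test therefore forces the tilts of all alternatives to agree, and varying $r$ gives 3. ∎

**Remark 2.6.** To obtain a family of type (b), take any $Q$ with $\omega>2\epsilon$ and window $[c,c+2\epsilon]$. Redistribute its mass within $\{\ell\le c\}$ and within $\{\ell\ge c+2\epsilon\}$, keeping these inequalities true and the density positive. This changes neither (1) nor the law of $v_Q$. Families of type (a) are described in Section 3.1.

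The proof of necessity uses small levels. There is also an obstruction at each fixed level, stated in terms of $u_Q=v_{0,\min\{\epsilon,\omega\}}$.

**Theorem 2.7.** *Let $\delta=0$ and fix $\alpha\in(0,1)$. If a DP-UMP test at level $\alpha$ exists for infinitely many $n$, then $u_{Q_1}=u_{Q_2}$ almost surely for all $Q_1,Q_2\in\mathscr Q$.*

### 2.4 DP-UMP tests when $\delta>0$

For categorical data, the additional cases in Theorem 2.5 disappear as soon as $\delta$ is positive.

**Theorem 2.8.** *Let $0<\delta<1$, let $\mathscr X$ be finite, and let $P$ have full support. The following are equivalent.*

1. *A DP-UMP test exists for every $n$ and $\alpha$.*
2. *For infinitely many $n$, a DP-UMP test exists at every level.*
3. *Either $\mathscr Q$ has one element, or there is a set $A$ such that every $dQ/dP$ is constant on $A$ and equal to a smaller constant off $A$.*

*In the last case, (2) is DP-UMP.*

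*Proof Sketch.* Since the noise is bounded, an MP test is within a bounded distance of a likelihood ratio test. This forces all alternatives into one exponential family. We then find the MP test exactly on certain blocks of outcomes, and exhibit two blocks that different alternatives rank in opposite orders. ∎

## 3 Applications

### 3.1 Closed-form tests for non-binary data

**Corollary 3.1.** *Let $\delta=0$ and $0<P(A)<1$. We have $v_Q=1_A$ almost surely if and only if, up to null sets, either $dQ/dP$ is constant on $A$ and equal to a smaller constant off $A$, or*
$$\frac{dQ}{dP}\ge e^{\epsilon}\rho\ \text{ on }A,\qquad \frac{dQ}{dP}\le e^{-\epsilon}\rho\ \text{ off }A,\qquad\text{where }\rho=\frac{Q(A)+e^\epsilon Q(A^c)}{P(A^c)+e^\epsilon P(A)}.\tag{3}$$
*For every $n$ and $\alpha$, the test (2) is DP-UMP against the family of all such $Q$. Condition (3) holds whenever $\ell\ge2\epsilon$ on $A$ and $\ell\le-2\epsilon$ off $A$.*

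*Proof.* If $\omega<2\epsilon$, then $v_Q$ is an increasing affine function of $\ell$, which gives the first option. If $\omega\ge 2\epsilon$, then $v_Q=1_A$ means that $\ell\le c$ off $A$ and $\ell\ge c+2\epsilon$ on $A$, where $c$ solves (1). Under these inequalities, (1) reads
$$P(A^c)-e^{-c}Q(A^c)=e^\epsilon\big(e^{-c-2\epsilon}Q(A)-P(A)\big),$$
that is, $e^c=e^{-\epsilon}\rho$. This is (3). A two-valued $\ell$ always has a binary clamped score, by Lemma 5.2. Now apply Theorem 2.5. The last claim holds because $e^{-\epsilon}\le\rho\le e^\epsilon$. ∎

By Theorem 2.5, adding any further alternative to this family destroys the UMP property at some sample size and level. The null, however, can be enlarged to all $P'$ with $P'(A)\le P(A)$, since (2) keeps its level there.

Corollary 3.1 also gives a closed form for simple hypotheses. Suppose $\mathscr X$ is finite and $P(x)\ne Q(x)$ for all $x$. For every $\epsilon\le\frac12\min_x|\ell(x)|$, the Tulap test on the count of $\{x:Q(x)>P(x)\}$ is exactly MP at all sample sizes and levels.

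**Example 3.2.** Test $\mathrm{Poisson}(1)$ against $\mathrm{Poisson}(\lambda)$, $1.8\le\lambda\le2.9$, with $\epsilon=0.1$. Here $\ell(x)=x\log\lambda-\lambda+1$ is below $-0.2$ for $x\le1$ and above $0.2$ for $x\ge2$. So the Tulap test on $\#\{i:x_i\ge2\}$ is DP-UMP for every $n$ and $\alpha$.

### 3.2 Exponential families

The restriction on $\lambda$ in Example 3.2 cannot be dropped.

**Corollary 3.3.** *Let $dP_\theta\propto e^{\theta\tau}dP$, with $\theta$ ranging over the natural parameter space, which we assume contains a positive number. Consider testing $\theta=0$, or $\theta\le0$, against $\theta>0$, with $\delta=0$. Fix any $\epsilon>0$ and $\alpha\in(0,1)$.*

1. *If the law of $\tau$ has two support points, a UMP test in $\mathscr D^n_{\epsilon,0}$ at level $\alpha$ exists for every $n$.*
2. *If it has at least three, such a test exists for at most finitely many $n$.*

*Proof Sketch.* With three support points, $u_{P_\theta}$ depends on $\theta$, so Theorem 2.7 applies. ∎

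## 4 Discussion and future directions

Awan and Slavković (2019) asked whether a notion of sufficiency applies to private tests, and raised the possibility that UMP tests are confined to binary data. Under pure DP, Theorem 2.4 supplies such a notion. Theorem 2.5 shows that the Tulap test is optimal whenever the clamped score is binary, whatever form the records take.

Several questions remain. Our classifications assume a simple null and mutual absolute continuity. The negative results concern all large $n$, and do not exclude UMP tests at particular small $n$. In case 3(b) of Theorem 2.5 we prove existence but give no closed form. For $\delta>0$ we prove necessity only on finite sample spaces.

## 5 Detailed proofs and technical lemmas

We often compare an optimizer with its minimum or maximum with a competitor, a standard device in lattice optimization (Topkis, 1978).

**Lemma 5.1.**

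1. *Let $\mathscr L$ be a nonempty convex set of tests that is closed under pointwise $\limsup$. For probability measures $\mu_1,\mu_2$, the set $\{(\mu_1f,\mu_2f):f\in\mathscr L\}$ is compact and convex. In particular, MP tests exist.*
2. *An MP test $\phi$ at level $\alpha$ has size $\alpha$, and for some $k>0$ it maximizes the Lagrangian $Q^n\phi-kP^n\phi$ over $\mathscr D^n_{\epsilon,\delta}$. For every $\psi\in\mathscr D^n_{\epsilon,\delta}$,*
$$k\,P^n(\phi-\psi)_+\le Q^n(\phi-\psi)_+ .\tag{4}$$

*Proof.* 1. Take a sequence in $\mathscr L$ whose images converge. By weak compactness in $L^2(\mu_1+\mu_2)$ and Mazur's lemma, some convex combinations of its tails converge almost everywhere. Their $\limsup$ lies in $\mathscr L$ and has the limiting image.

2. The maximal power $\beta(\alpha)$ is concave and nondecreasing. Since $P$ and $Q$ are equivalent, $\beta(\alpha)<1=\beta(1)$, so $\beta$ has a supergradient $k>0$ at $\alpha$. Thus $Q^n\psi\le\beta(\alpha)+k(P^n\psi-\alpha)$ for every private $\psi$, which gives the first two claims. Comparing $\phi$ with $\phi\wedge\psi$ gives (4). ∎

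**Lemma 5.2.** *Equation (1) has a unique solution, which is continuous in $(a,h)$. If $h<\omega$, both sides of (1) are positive. If $h=\omega$, both vanish and $c=\operatorname{ess\,inf}\ell$. In either case $v_{a,h}$ has essential infimum $0$ and essential supremum $1$.*

*Proof.* Both $\Delta_\pm$ are continuous. The function $\Delta_-$ vanishes up to $\operatorname{ess\,inf}\ell$ and then increases strictly to $1$. The function $\Delta_+$ decreases strictly from $\infty$ to $0$ up to $\operatorname{ess\,sup}\ell$ and vanishes afterwards. Since $h\le\omega$, the difference of the two sides of (1) is strictly increasing in $c$ on all of $\mathbb R$, and it changes sign. Both sides vanish only if $c\le\operatorname{ess\,inf}\ell$ and $c+h\ge\operatorname{ess\,sup}\ell$. The claims follow. ∎

**Proof of Theorem 2.4, part 1.** Write $v=v_Q$. By Lemma 5.1, applied on $[0,1]$, the test $\psi$ exists, has size $\alpha$, and maximizes a Lagrangian with some $k>0$ among private tests on $[0,1]^n$. It suffices to show that each $\phi\in\mathscr D^n_{\epsilon,0}$ has Lagrangian no larger than that of some private test on $[0,1]^n$.

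*Step 1: averaging.* Let $\kappa(t,\cdot)$ be the conditional law of $X\sim P$ given $v(X)=t$, and put $\bar\phi(t_1,\dots,t_n)=\int\phi\,d\bigotimes_i\kappa(t_i,\cdot)$. This test is private by concavity of $T$. Its size is $P^n\phi$ and its power is $\bar Q^n\phi$, where $d\bar Q=\mathbb E_P[e^\ell\mid v]\,dP$. If $\omega\le2\epsilon$, then $\bar Q=Q$ and we are done.

Otherwise let $d=c+2\epsilon$, $A_0=\{\ell\le c\}$ and $A_1=\{\ell\ge d\}$. The measures $\bar Q$ and $Q$ agree off $A_0\cup A_1$, and give the same mass to $A_0$ and to $A_1$. Call a test *flat* in a coordinate if changing that entry within $A_0$, or within $A_1$, does not change its value. If $\phi$ is flat in every coordinate, then $\bar Q^n\phi=Q^n\phi$. So it suffices to make $\phi$ flat in one more coordinate without lowering its Lagrangian.

*Step 2: sections.* Call this coordinate $y$, and write $\phi_y$ for the resulting function of the other coordinates. Let $\mathscr L$ be the set of private tests of the other coordinates that are flat in those already treated. For $n=1$ these are the constants in $[0,1]$.

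Since $\delta=0$, the map $T$ is a bijection of $[0,1]$ with slopes $e^{\pm\epsilon}$, and $\mathscr L$ is closed under $T$ and $T^{-1}$. Put $\mathsf P=P^{n-1}$, $\mathsf Q=Q^{n-1}$ and $J_s(g)=e^s\mathsf Qg-k\mathsf Pg$. The Lagrangian of $\phi$ is $\int J_{\ell(y)}(\phi_y)\,dP(y)$.

Let $f=\operatorname{ess\,inf}_y\phi_y$, taken pointwise with respect to $P$. It is measurable by Fubini's theorem and lies in $\mathscr L$. Replacing $\phi_y$ by $\phi_y\vee f$ changes $\phi$ only on a null set. We may therefore assume that every section lies in
$$\mathscr I=\{g\in\mathscr L:f\le g\le Tf\}.$$
Conversely, a test is private if its sections lie in $\mathscr L$ and between $g$ and $Tg$ for a single $g$.

By Lemma 5.1, $J_s$ has a maximizer $f_s$ on $\mathscr I$. For $g\in\mathscr I$, comparison with $f_s\wedge g$ and $f_s\vee g$ gives
$$J_s\big((f_s-g)_+\big)\ge0\ge J_s\big((g-f_s)_+\big).\tag{5}$$
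On nonnegative functions, $J_s$ is nondecreasing in $s$. Hence $J_s(g\vee f_c)\ge J_s(g)$ for $s\ge c$, and $J_s(g\wedge f_d)\ge J_s(g)$ for $s\le d$. In particular we may replace $f_d$ by $f_d\vee f_c$, and so assume $f_c\le f_d$.

*Step 3: flattening.* Define $\phi^\circ_y$ to be $f_c$ on $A_0$, $f_d$ on $A_1$, and $(\phi_y\vee f_c)\wedge f_d$ elsewhere. Let $\Lambda$ be the Lagrangian of $\phi$ minus that of $\phi^\circ$. By Step 2, there is no loss off $A_0\cup A_1$. On $A_0$ and $A_1$ we use, with $s=c$ and $s=d$ respectively, the identities
$$J_\ell=J_s+(e^\ell-e^s)\mathsf Q=e^{\ell-s}J_s+(e^{\ell-s}-1)k\mathsf P.\tag{6}$$
We have $J_s(\phi_y-f_s)\le0$ and $f\le\phi_y\le Tf$. Write $\Delta=\Delta_-(c)$, so that $\Delta_+(d)=e^{-\epsilon}\Delta$ by (1). The two identities give
$$\Lambda\le e^c\Delta\,\mathsf Q(f_c-f)+e^{c+\epsilon}\Delta\,\mathsf Q(Tf-f_d),$$
$$\Lambda\le k\Delta\,\mathsf P(f_c-f)+e^{-\epsilon}k\Delta\,\mathsf P(Tf-f_d).$$
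Put $g_1=Tf_c-f_d$ and $g_0=f_c-T^{-1}f_d$. The slopes of $T$ give
$$g_1\ge e^{-\epsilon}(f_c-f)+(Tf-f_d),\qquad g_0\ge(f_c-f)+e^{-\epsilon}(Tf-f_d).$$
Thus $g_0,g_1\ge0$, and
$$\Lambda\le e^{c+\epsilon}\Delta\,\mathsf Qg_1,\qquad \Lambda\le k\Delta\,\mathsf Pg_0.\tag{7}$$

*Step 4: recovering the loss.* We may raise $\phi^\circ$ on $A_1$ from $f_d$ to $Tf_c$. Alternatively, we may lower it on $A_0$ from $f_c$ to $T^{-1}f_d$. Either result is private, and flat in $y$ and in the coordinates already treated. By (6), the respective gains are
$$P(A_1)J_d(g_1)+e^{c+\epsilon}\Delta\,\mathsf Qg_1\qquad\text{and}\qquad -e^{-c}Q(A_0)J_c(g_0)+k\Delta\,\mathsf Pg_0 .$$
The slopes of $T$ also give $e^{-\epsilon}g_0\le g_1\le e^\epsilon g_0$. Since $d=c+2\epsilon$,
$$J_d(g_1)\ge e^{d-\epsilon}\mathsf Qg_0-e^\epsilon k\mathsf Pg_0=e^\epsilon J_c(g_0).$$
So $J_d(g_1)\ge0$ or $J_c(g_0)\le0$. By (7), one of the two gains is at least $\Lambda$. ∎

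**Configurations.** The converse results for $\delta=0$ use exponential tilting together with a coupling through an intermediate distribution. Such couplings also appear in Canonne et al. (2019) and Jacobsen et al. (2026).

Put $\sigma_Q=\Delta_-(c(\epsilon,h_Q))$. A *configuration* of $Q$ is a triple $(a,h,\sigma)$ on the following connected path:

- **(I)** $0\le a\le\epsilon$, $\;h=\min\{a+\epsilon,\omega\}$, $\;\sigma=0$;
- **(II)** $a=\epsilon$, $\;h=h_Q$, $\;0\le\sigma\le\sigma_Q$;
- **(III)** $a=\epsilon$, $\;0<h\le h_Q$, $\;\sigma=\Delta_-(c(\epsilon,h))$.

Given a configuration, write $v=v_{a,h}$, $b=h-a\in(-a,\epsilon]$ and $Z=Pe^{av}$. Define
$$dP_*=Z^{-1}e^{av}\,dP,\qquad dQ_*=Z^{-1}e^{-c-bv}\,dQ=e^{\ell-c-hv}\,dP_* .$$
These measures agree on $\{0<v<1\}$. By (1), $Q_*$ is obtained from $P_*$ by moving mass $\Delta_-(c)/Z$ from $\{v=0\}$ to $\{v=1\}$. In particular it is a probability measure. Let $R$ be the mixture of $P_*$ and $Q_*$ in which mass $\sigma/Z$ has been moved. Inspecting (I)–(III) with Lemma 5.2 shows that
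$$a<\epsilon\ \Rightarrow\ R=P_*,\qquad b<\epsilon\ \Rightarrow\ R=Q_* .\tag{8}$$
Finally, set
$$t=Rv=P_*v+\sigma/Z,\qquad Y=\sum_iv(x_i)-nt,\qquad r=at-\log Z=\mathrm{KL}(P_*\|P)+a\sigma/Z .$$
With $\alpha_n=e^{-nr}$ and $B_n=(Ze^{c+bt})^n$, we have
$$dP^n=\alpha_ne^{-aY}dP_*^n,\qquad dQ^n=B_ne^{bY}dQ_*^n.\tag{9}$$

**Lemma 5.3.** *For every configuration and every $\phi\in\mathscr D^n_{\epsilon,0}$,*
$$R^n[\phi e^{-aY}]\le P^n\phi/\alpha_n,\qquad R^n[(1-\phi)e^{bY}]\le Q^n(1-\phi)/B_n .$$

*Proof.* By (9), the right sides are the same expectations taken under $P_*^n$ and $Q_*^n$. By (8), we may assume $a=\epsilon$ in the first inequality and $b=\epsilon$ in the second. Moving one entry from $\{v=0\}$ to $\{v=1\}$ raises $Y$ by one. By privacy, this cannot increase $\phi e^{-\epsilon Y}$ or decrease $(1-\phi)e^{\epsilon Y}$. We can couple $P_*^n$ to $R^n$, and $R^n$ to $Q_*^n$, using only such moves. ∎

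Let $G$ be the Laplace cdf with scale $1/\epsilon$. Every test $G(Y+\text{constant})$ lies in $\mathscr D^n_{\epsilon,0}$, and
$$G(z)\le e^{\lambda z},\qquad 1-G(z)\le e^{-\lambda z}\qquad(z\in\mathbb R,\ 0\le\lambda\le\epsilon).\tag{10}$$

**Lemma 5.4.** *Fix a configuration with $a>0$, so that $r>0$. For $n$ in an infinite set, let $\phi_n$ be MP against $Q$ at level $\alpha_n$. If $P_*^n(E_n)$ decays exponentially, then $P^n[\phi_n;E_n]=o(\alpha_n)$.*

*Proof.* For $\eta>0$, put $\psi=G(Y+\eta n)$. By (9) and (10), for every event $E$,
$$P^n[\psi;E]\le\alpha_ne^{a\eta n}P_*^n(E).\tag{11}$$
We claim that there is $\gamma=\gamma(\eta)>0$ such that, for large $n$,
$$Q^n[\phi_n(1-\psi)]\le B_ne^{-\gamma n},\qquad Q^n[\psi(1-\phi_n)]\ge B_ne^{-O(\sqrt n)}.\tag{12}$$
Let $H_n=\{-2\sqrt n\le Y\le-\sqrt n\}$. By the central limit theorem, $R^n(H_n)$ has a positive limit. Lemma 5.3 gives $R^n[\phi_ne^{-aY}]\le1$, so $R^n[\phi_n;H_n]\le e^{-a\sqrt n}$. Hence $R^n[1-\phi_n;H_n]\ge p$ for some $p>0$ and all large $n$.

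Suppose $b>0$. Then (9) and (10) give $Q^n(1-\psi)\le B_ne^{-b\eta n}$, while Lemma 5.3 gives $Q^n(1-\phi_n)\ge pB_ne^{-2b\sqrt n}$. Together these imply (12).

Suppose $b\le0$. Then $R=Q_*$ by (8). Put $s=-b/a\in[0,1)$. Since $\phi_ne^{bY}\le(\phi_ne^{-aY})^s$, Hölder's inequality gives
$$Q^n[\phi_n;E]=B_nR^n[\phi_ne^{bY};E]\le B_nR^n(E)^{1-s}$$
for every event $E$. Therefore
$$Q^n[\phi_n(1-\psi)]\le B_nR^n(Y\le-\eta n/2)^{1-s}+B_ne^{-\epsilon\eta n/2},$$
and Hoeffding's inequality gives the first part of (12). On $H_n$ we have $e^{bY}\ge1$ and, for large $n$, $\psi\ge1/2$. So $Q^n[\psi(1-\phi_n)]\ge pB_n/2$, which completes (12).

Let $k_n$ be the multiplier of $\phi_n$. Since $\psi-\phi_n=\psi(1-\phi_n)-\phi_n(1-\psi)$, Lagrangian optimality, (11) and (12) give
$$k_n\alpha_ne^{a\eta n}\ge k_nP^n\psi\ge Q^n(\psi-\phi_n)\ge B_ne^{-O(\sqrt n)} .$$
This holds for every $\eta>0$, so $B_n/k_n\le\alpha_ne^{o(n)}$. Since $(\phi_n-\psi)_+\le\phi_n(1-\psi)$, inequalities (4) and (12) yield $P^n(\phi_n-\psi)_+=o(\alpha_n)$ for each fixed $\eta$. By (11),
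$$P^n[\phi_n;E_n]\le o(\alpha_n)+\alpha_ne^{a\eta n}P_*^n(E_n).$$
Taking $\eta$ small finishes the proof. ∎

**Proof of Theorem 2.4, part 2.** Use the configuration $(\epsilon,h_Q,0)$, for which $v=v_Q$. Let $\phi_n$ be an MP test at level $\alpha_n$ that depends only on the $\tau(x_i)$. Put $f=e^{\epsilon v}-\mathbb E_P[e^{\epsilon v}\mid\tau]$, and let $\bar f_n$ be its sample mean. Conditioning on the $\tau(x_i)$ gives $P^n[\phi_n\bar f_n]=0$. On the other hand, $f$ is bounded, so Hoeffding's inequality and Lemma 5.4 give $P^n[\phi_n\bar f_n]/\alpha_n\to P_*f=Pf^2/Z$. Hence $f=0$ almost surely. ∎

Along (III), $\sigma$ is continuous and increases strictly as $h$ decreases. Indeed, by (1), a positive value of $\sigma$ determines both endpoints of the window, and a larger value moves both inward. The configurations with $a=\epsilon$ are therefore indexed by $\sigma\in[0,\bar\sigma_Q)$ for some $\bar\sigma_Q>\sigma_Q$. Write $v_Q^\sigma$ for the corresponding function $v$. For $\sigma\le\sigma_Q$ it equals $v_Q$.

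**Lemma 5.5.** *Suppose $P(0<v_Q<1)>0$. Then there is no $\sigma'\in(\sigma_Q,\bar\sigma_Q]$ such that $v_Q^\sigma=v_Q$ almost surely for every $\sigma\in(\sigma_Q,\sigma')$.*

*Proof.* Suppose there is. Let $A_0=\{v_Q=0\}$, $A_1=\{v_Q=1\}$ and $E=\{0<v_Q<1\}$, and let $[c,d]$ be the window at $\sigma$. Equation (1) reads
$$\sigma=P(A_0)-e^{-c}Q(A_0)=e^\epsilon\big(e^{-d}Q(A_1)-P(A_1)\big).$$
Since $\sigma>0$, both $A_0$ and $A_1$ have positive mass. On $E$ we have $\ell=(1-v_Q)c+v_Qd$. With $y=\mathbb E_P[v_Q\mid E]\in(0,1)$, it follows that $(1-y)c+yd$ does not depend on $\sigma$. Solving for $c$ and $d$, we find that
$$(1-y)\log\big(P(A_0)-\sigma\big)+y\log\big(P(A_1)+e^{-\epsilon}\sigma\big)$$
is constant on an interval. But this function is strictly concave. ∎

**Proof of Theorem 2.5.** Clearly 1 implies 2. Assume 3. In case (b), all alternatives give the same problem on $[0,1]$, so Theorem 2.4 provides a common MP test. In case (a), the problem on $[0,1]$ is a Bernoulli problem, and $Q(A)>P(A)$ because $A$ is a nontrivial upper level set of $\ell$. Theorems 2.2 and 2.4 then show that (2) is MP against each $Q$.

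Now assume 2, and take $Q_1,Q_2\in\mathscr Q$. We use subscripts $1,2$ for the objects attached to them. It suffices to prove that $v_{Q_1}=v_{Q_2}$, and that this function has the same law under $Q_1$ and $Q_2$ unless it is binary.

*Step 1: matching configurations.* Along the path of configurations with $a>0$, the exponent $r$ is continuous and positive, and it tends to $0$ as $a\to0$. Its range is thus an interval that is open at its left endpoint $0$. After relabeling, the range for $Q_1$ is contained in the range for $Q_2$.

Take a configuration of $Q_1$ with $a=\epsilon$, and a configuration of $Q_2$ with the same $r$. For infinitely many $n$, one test $\phi_n$ is MP against both at level $e^{-nr}$. Suppose $P_{*1}\ne P_{*2}$. By Hoeffding's inequality there are events $E_n$ with $P_{*1}^n(E_n)$ and $P_{*2}^n(E_n^c)$ both exponentially small. Lemma 5.4 then gives $P^n\phi_n=o(e^{-nr})$, contradicting Lemma 5.1.

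So $P_{*1}=P_{*2}$, which means that $a_1v_1-a_2v_2$ is constant. Each $v_i$ has essential infimum $0$ and essential supremum $1$, so $a_2=a_1=\epsilon$ and $v_1=v_2$. Equality of $r$ then gives equality of $\sigma$. We have shown that
$$v_{Q_1}^\sigma=v_{Q_2}^\sigma\quad\text{almost surely, for each }0\le\sigma<\bar\sigma_{Q_1}.\tag{13}$$
Taking $\sigma=0$ gives $v_{Q_1}=v_{Q_2}=:v$.

Assume from now on that $P(0<v<1)>0$. If $\sigma_{Q_i}<\sigma_{Q_j}$, then (13) gives $v_{Q_i}^\sigma=v$ for all $\sigma$ slightly above $\sigma_{Q_i}$, contrary to Lemma 5.5. So $\sigma_{Q_1}=\sigma_{Q_2}=:\sigma_*$.

*Step 2: the case $\sigma_*>0$.* Both windows have width $2\epsilon$. At the configuration $(\epsilon,2\epsilon,\sigma_*)$, each $Q_{*i}$ arises from the same $P_*$ by moving mass $\sigma_*/Z$ from $\{v=0\}$ to $\{v=1\}$. So $v$ has the same law under $Q_{*1}$ and $Q_{*2}$. Since $dQ_i\propto e^{\epsilon v}dQ_{*i}$, it has the same law under $Q_1$ and $Q_2$.

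*Step 3: the case $\sigma_*=0$.* By Lemma 5.2, $\ell_i=\omega_iv+\text{constant}$. If $\omega_1=\omega_2$, then $Q_1=Q_2$. Suppose $\omega_1\ne\omega_2$. For small $\sigma>0$, write $v_{Q_i}^\sigma=[(v-s_i)/(s_i'-s_i)]_0^1$, where $s_i\to0$ and $s_i'\to1$ as $\sigma\to0$. By (1),
$$\sigma=P\big(1-e^{\omega_i(v-s_i)}\big)_+=e^\epsilon P\big(e^{\omega_i(v-s_i')}-1\big)_+ .\tag{14}$$
The middle expression is strictly increasing in $\omega_i$, so $s_1\neq s_2$. The two affine maps $y\mapsto(y-s_i)/(s_i'-s_i)$ therefore agree at no more than one point. By (13) and continuity, they agree at every support point of $v$ that lies inside both windows. Letting $\sigma\to0$ shows that the support of $v$ is $\{0,y,1\}$ for a single $y\in(0,1)$.

For small $\sigma$, (14) now shows that $\xi=\omega_is_i$ and $\xi'=\omega_i(1-s_i')$ do not depend on $i$. The common value $y'$ of $v_{Q_i}^\sigma$ on $\{v=y\}$ equals $(\omega_iy-\xi)/(\omega_i-\xi-\xi')$. Thus
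$$\omega_i(y'-y)=y'(\xi+\xi')-\xi\qquad\text{for }i=1,2.$$
Since $\omega_1\ne\omega_2$, we get $y'=y$. So $v_{Q_i}^\sigma=v$ for all small $\sigma$, contradicting Lemma 5.5. ∎

**Proof of Theorem 2.7.** Use the configuration with $a=0$. Here $v=u_Q$, $R=P$ and $b>0$. Let $\phi_n$ be MP at level $\alpha$, with multiplier $k_n$. Put $y_n=z\sqrt{n\operatorname{Var}_Pv}$, where $z$ is the upper $\alpha$ quantile of the standard normal law, and fix $\eta>0$. Comparison with the constant test $1$, followed by Lemma 5.3, gives
$$k_n\ge Q^n(1-\phi_n)\ge B_ne^{b(y_n-\eta\sqrt n)}\big(P^n(Y\ge y_n-\eta\sqrt n)-\alpha\big).$$
The last factor has a positive limit. For $\psi=G(Y-y_n+2\eta\sqrt n)$, relations (9) and (10) give $Q^n(1-\psi)\le B_ne^{b(y_n-2\eta\sqrt n)}$. By (4), $P^n(\phi_n-\psi)_+\to0$, and hence $P^n[\phi_n;Y\le y_n-3\eta\sqrt n]\to0$. Since $\eta$ is arbitrary, the central limit theorem gives $P^n[\phi_n;Y\le y_n]\to0$.

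Now let $\phi_n$ be MP against both $Q_1$ and $Q_2$ for infinitely many $n$. The bivariate central limit theorem gives $\alpha\le\Pr(\xi_1>z,\ \xi_2>z)$. Here $\xi_1,\xi_2$ are jointly normal standard variables whose correlation is that of $u_{Q_1}$ and $u_{Q_2}$ under $P$. This forces the correlation to be $1$. Both functions have essential infimum $0$ and essential supremum $1$, so they are equal. ∎

**Proof of Corollary 3.3.** Part 1 is case 3(a) of Theorem 2.5, since the power of (2) is monotone in $\theta$. For part 2, we first show that $u_\theta:=u_{P_\theta}$ depends on $\theta$.

If $\tau$ is unbounded, then $u_\theta$ is a $(\theta/\epsilon)$-Lipschitz function of $\tau$. A function common to all small $\theta$ would be constant, contrary to Lemma 5.2.

If $\tau$ is bounded, all real $\theta$ are allowed. Rescale so that the support of $\tau$ has minimum $0$ and maximum $1$, and let $y\in(0,1)$ be a support point. For $\theta\le\epsilon$ we have $u_\theta=\tau$. For $\theta>\epsilon$ we have $u_\theta=[\theta(\tau-s)/\epsilon]_0^1$, where $s$ solves
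$$P\big(1-e^{\theta(\tau-s)}\big)_+=P\big(e^{\theta(\tau-s)-\epsilon}-1\big)_+ .$$
If $u_\theta=\tau$ for all $\theta$, then $s<y$ throughout. The right side then tends to infinity with $\theta$, while the left side is at most $1$, a contradiction. Theorem 2.7 now proves the claim for the null $\theta=0$.

For the null $\theta\le0$, it suffices to show that an MP test $\phi$ of $P$ against $P_{\theta_1}$, $\theta_1>0$, has level $\alpha$ on all of $\theta\le0$. A UMP test for the composite null is then also UMP for the simple one.

Fix a coordinate and use Step 2 in the proof of Theorem 2.4, with no flatness requirement. Replace $\phi_y$ by $\phi_y\wedge f_s$ where $\ell(y)<s$, and by $\phi_y\vee f_s$ where $\ell(y)>s$. By (5) and (6), this strictly increases the Lagrangian unless it changes $\phi$ only on a null set. Taking all rational $s$, we get $\phi_y(x)\le\phi_{y'}(x)$ for almost all $(x,y,y')$ with $\tau(y)<\tau(y')$. So for $\theta<0$ and almost every $x$, the covariance of $\phi_y(x)$ and $e^{\theta\tau(y)}$ under $y\sim P$ is nonpositive. Replacing $P$ by $P_\theta$ one coordinate at a time gives $P_\theta^n\phi\le\alpha$. ∎

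**Proof of Theorem 2.8.** Clearly 1 implies 2. Assume 3. A single alternative is covered by Lemma 5.1. Otherwise, average a test given $(1_A(x_i))_i$, as in Step 1 of the proof of Theorem 2.4. This preserves privacy, size and power, so Theorem 2.2 applies.

Now assume 2, and let $n$ range over the given infinite set. In this proof we put $v=(\ell-\min\ell)/\omega$, with no clamping, and $S(x)=\sum_iv(x_i)$. Take $Q_1\ne Q_2$ in $\mathscr Q$. We must show that $v_1=v_2$ and that this function is binary.

*Step 1: reduction to a finite problem.* A *move* takes $(x,z)\in\mathscr X^n\times(-K,K)$ to $(x',z-1)$, where $z-1>-K$ and $x'$ equals or neighbors $x$. Call a set *stable* if no move leaves it.

If $\phi$ is private, then $U=\{(x,z):F(z)<\phi(x)\}$ is stable by (T1), and $\phi(x)=\Pr((x,N)\in U)$. Conversely, this formula defines a private test for any measurable stable $U$. Indeed, $(x,N)\in U$ implies $N-1\in\{z:(x',z)\in U\}\cup(-\infty,-K]$, and (T2) applies.

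By (T3), for $z$ in a short interval just above $-K$, the points of $z+\mathbb Z$ in $(-K,K)$ are $z+j-1$ for $j=1,\dots,M$, with $M\ge2$. The densities $w_j>0$ at these points do not depend on $z$. Moves preserve $z$ modulo $1$, so the corresponding slices of $U$ can be changed independently.

Write a multiplier as $k=\exp(n\min\ell+\omega s)$. If $\phi$ maximizes this Lagrangian, then almost every such slice of its set maximizes
$$\nu(U)=\sum_{(x,j)\in U}w_jP^n(x)\big(e^{\omega(S(x)-s)}-1\big)$$
over stable sets $U\subset\mathscr X^n\times\{1,\dots,M\}$. Call such a maximizer *$(Q,s)$-optimal*.

Let $0<s_1<n$. A maximizer of the corresponding Lagrangian for $Q_1$ has size in $(0,1)$, because the private tests $\delta1\{S_1>s_1\}$ and $1-\delta1\{S_1<s_1\}$ beat the constants $0$ and $1$. The UMP test at that level maximizes the same Lagrangian. By Lemma 5.1 it also maximizes one for $Q_2$. Hence:

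$(\ast)$ *For each $s_1\in(0,n)$, there are $s_2$ and a set $U$ that is both $(Q_1,s_1)$-optimal and $(Q_2,s_2)$-optimal.*

*Step 2: $v_1=v_2$.* Moves do not decrease $S-j$, so the upper level sets of $S-j$ are stable. The summand of $\nu$ is positive where $S-j\ge s$ and negative where $S-j<s-M$. Unions and intersections of stable sets are stable, so every optimal $U$ satisfies
$$\{S-j\ge s\}\subset U\subset\{S-j\ge s-M\}.$$
Apply $(\ast)$ with $s_1=n/2$. These inclusions show that $s_2/n$ is bounded; let $\lambda$ be a limit point. Approximating any distribution $\mu$ on $\mathscr X$ by empirical distributions, we find that $\mu v_1>1/2$ implies $\mu v_2\ge\lambda$, and $\mu v_1<1/2$ implies $\mu v_2\le\lambda$. The hyperplane $\mu v_1=1/2$ meets the interior of the simplex, so $v_2-\lambda$ is a nonnegative multiple of $v_1-1/2$. Both $v_i$ have minimum $0$ and maximum $1$, so $v_1=v_2=:v$.

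Since $Q_1\ne Q_2$, we may relabel so that $\omega_1<\omega_2$. Suppose, for a contradiction, that $v$ takes a value $y\in(0,1)$.

*Step 3: blocks.* Let $A_0=\{v=0\}$ and $A_1=\{v=1\}$. We condition on all entries outside these sets, in the spirit of the semi-private tests of Awan and Vadhan (2023). A *block* is a nonempty set of pairs $(x,j)$ obtained by fixing:

- the $m$ positions whose entries lie in $A_0\cup A_1$;
- the values of all other entries;
- the integer $z=\#\{i:x_i\in A_1\}-j$.

On a block $C$, the quantity $S-j$ has a constant value $D(C)$. A move that changes an entry from $A_1$ to $A_0$ stays in its block. Any other move raises $D$ by at least a constant $\gamma>0$ depending only on $v$, and changes $m$ and $z$ by at most $2$.

Give $(x,j)$ probability proportional to $w_jP^n(x)$. Then $\nu(C)$ has the sign of $W(C)-s$, where
$$W(C)=D(C)+\omega^{-1}\log\mathbb E[e^{\omega j}\mid C]\in[D(C)+1,\ D(C)+M].$$
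For stable $U$, the probability $\Pr(U\mid C,j)$ is nonincreasing in $j$. To see this, redraw a uniformly chosen $A_1$-entry from $P(\cdot\mid A_0)$. This is a move, and it carries the conditional law at $j$ to the conditional law at $j-1$. Chebyshev's covariance inequality now gives
$$\nu(U\cap C)\le\Pr(U\mid C)\,\nu(C),\qquad \nu(C\setminus U)\ge\Pr(U^c\mid C)\,\nu(C).\tag{15}$$

Call a sequence of blocks *regular* if $m\to\infty$ and $z/m\to\pi\in(0,1)$. The conditional law of $j$ is proportional to $w_j\binom m{z+j}(P(A_1)/P(A_0))^j$. Hence, for regular blocks,
$$W(C)-D(C)\to\Gamma(\pi)=\frac1\omega\log\frac{\sum_jw_j\zeta^je^{\omega j}}{\sum_jw_j\zeta^j},\qquad \zeta=\frac{(1-\pi)P(A_1)}{\pi P(A_0)}.\tag{16}$$

*Claim. For regular $C$ and large $n$, an optimal $U$ is disjoint from $C$ if $W(C)<s$, and contains $C$ if $W(C)>s$.*

Draw an arrow between two distinct blocks when some move leads from the first to the second. Suppose $C'$ reaches $C$ by $l\ge1$ arrows, so that $D(C')\le D(C)-l\gamma$. If $l\ge M/\gamma$, then $W(C')<W(C)$ directly. Otherwise the values of $(m,z)$ for the two blocks differ by a bounded amount, and (16) gives $W(C')\le W(C)-\gamma+o(1)$, uniformly over such $C'$.

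So if $W(C)<s$, then $C$ and all blocks that reach it have negative $\nu$. Removing them from $U$ leaves a stable set. By (15), this strictly increases $\nu$ if $U$ meets $C$. The second assertion follows in the same way, by adding $C$ and all blocks that it reaches. This proves the claim.

*Step 4: two blocks ranked in opposite orders.* By strict Jensen's inequality, $\Gamma_1<\Gamma_2$ on $(0,1)$. Both functions are continuous, tend to $M$ as $\pi\to0$, and tend to $1$ as $\pi\to1$. Since $1<1+y<M$, there are $\pi\ne y$ and $\eta\in(0,1/2)$ with
$$\Gamma_1(\pi)+3\eta<1+y<\Gamma_2(\pi)-3\eta .$$
If $\pi>y$, put $j_0=1$ and take $\pi'\in(\pi,1)$. If $\pi<y$, put $j_0=M$ and take $\pi'\in(0,\pi)$. In either case, choose $\pi'$ so close to the endpoint $1$ or $0$ that $|\Gamma_i(\pi')-j_0|<\eta$ for $i=1,2$.

Let $C$ be the block with $m=n$ and $z=\lfloor\pi n\rfloor$. The integers $l$ for which $(l-1)y$ is within $\eta$ of an integer $l'$ have bounded gaps. Choose one with
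$$l=n\,\frac{\pi'-\pi}{\pi'-y}+O(1),$$
noting that the fraction lies in $(0,1)$. Let $C'$ be a block with $l$ entries in $\{v=y\}$, with $m'=n-l$, and with $z'=z+1-j_0-l'$. Then $z'/m'\to\pi'$, so $C'$ is regular, and $D(C')=ly+z'$. By (16),
$$W_i(C)=z+\Gamma_i(\pi)+o(1),\qquad |W_i(C')-(z+1+y)|\le2\eta+o(1).$$
For large $n$, therefore, $W_1(C)<W_1(C')$ and $W_2(C)>W_2(C')$.

Choose $s_1$ strictly between $W_1(C)$ and $W_1(C')$. It lies in $(0,n)$ for large $n$, so $(\ast)$ provides $s_2$ and $U$. The claim for $Q_1$ shows that $U$ contains $C'$ and is disjoint from $C$. The claim for $Q_2$ then forces $W_2(C)\le s_2\le W_2(C')$, a contradiction. Hence $v$ is binary. ∎
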